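# Exact Orders of Complex-Valued Multivariate Neural Network (MNN) Approximation by Half-Hyperbolic Tangent Products with a Common Slope and Trained Biases

Claude

*Autonomous unpublished manuscript*

**Abstract:** On $[0,1]^N$, the normalized half-hyperbolic tangent operators $S_n$ and all their iterates produce sums of $(n+2)^N$ products of activations with common slope $\beta n$. We determine how accurate such sums can be when the complex weights and the parameter $q$ of every factor are free. For fixed $\beta$ and integer $s\ge1$, the worst-case uniform error on the unit ball of $C^s$ has exact order $n^{-\min(s,N)}$. In contrast, $S_n$ and its iterates never beat order $1/n$ on a nonconstant $C^1$ function. For each $f\in C^N$, the best error has exact order $n^{-N}$ unless $\partial_1\cdots\partial_Nf\equiv0$, in which case it is $o(n^{-N})$. If $f\in C^{3N}$, this derivative is not identically zero, and $\beta$ is bounded away from zero, then the best $L^2$ error has exact order $n^{-N}\log^{(N-1)/2}(2+\min(n,\beta))$. If the derivative is moreover nonzero almost everywhere, the constant in the uniform rate decays exponentially in $1/\beta$ as $\beta\to0$. We find the exponent exactly for $N\le2$, and up to a lattice packing factor for $N\ge3$.

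**Keywords:** half-hyperbolic tangent function; trainable activation; saturation; lower bounds; iterated commutators; discrepancy

**MSC:** 41A25; 41A30; 41A40; 41A63; 11K38

## 1. Introduction

Neural network operators replace training by a formula: the biases lie on a grid, and the output weights are samples of the target. They go back to Cardaliaguet and Euvrard [1]. Their multivariate theory was developed by Anastassiou [2] and by Costarelli and Spigler [3].

In [4], Karateke studied the complex-valued operators $S_n$ generated by the half-hyperbolic tangent of [5], which has two parameters $q,\beta>0$. For $f\in C^2$, Theorems 7–9 of [4] give $\|S_n^rf-f\|_\infty=O(rn^{-\lambda})$ for every $0<\lambda<1$. That paper suggests two routes to greater accuracy, namely iterating the operator and training the activation. We ask how much these can give while the slope remains common to all neurons.

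The networks considered here are

$$g(x)=\sum_{k=1}^{M}c_k\prod_{i=1}^N\frac{1-q_{ki}e^{-wx_i}}{1+q_{ki}e^{-wx_i}},\qquad x\in Q:=[0,1]^N,\tag{1}$$

with $c_k\in\mathbb C$ and $q_{ki}\ge0$. We show that every $S_n^rf$ is exactly of this form, with $M=(n+2)^N$ and $w=\beta n$. For fixed $\beta$, iteration never improves the order $1/n$ on a nonconstant $C^1$ function. Choosing the $q_{ki}$ freely, with the same $M$ and $w$, gives order $n^{-N}$ for every $f\in C^N$, and nothing better unless the mixed derivative of $f$ vanishes identically. On the unit ball of $C^2$, the smoothness assumed in [4], the best order is exactly $n^{-2}$ for all $N\ge2$. For $f\in C^{3N}$ with nondegenerate mixed derivative, we also describe the effect of large and small $\beta$.

When the inner weights are not tied to a large common slope, tanh networks attain arbitrarily high orders [6,7]; see [8,9] for recent sharp results. Goebbels [10] proved sharpness of sigmoidal error bounds by constructing badly approximable functions. Our saturation bound instead holds for every $f\in C^N$ outside an explicit trivial class, at every large $n$, with no restriction on weights or biases. To our knowledge, no such bound was known for (1) in several variables.

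Two limiting cases are classical. For $N=1$ and $f(x)=x$, the problem is rational approximation of the logarithm, and our exponent agrees with the theory of Markov functions [11]. Exponentially small saturation errors also occur in the work of Maz'ya and Schmidt [12]. For $w=\infty$ and $f=x_1\cdots x_N$, the problem is essentially weighted discrepancy. There the $L^2$ lower bound is due to Roth [13], with extensions to weights by Chen [14] and Bykovskii (see [15]), and admissible lattices attain it [16,17]. Roth's argument uses boxes that contain no node. It does not apply directly to (1), since a neuron with a large weight is felt everywhere.

We replace empty boxes by a rank argument. It is modelled on Kronecker's theorem and the singular value bounds for rational approximation [18], applied to iterated commutators like those in [19]. The upper bounds use moment matching [20], hierarchical bases [21] and Frolov's lattices. The link between cubature and packings of the cross-polytope is known from lattice rules of given trigonometric degree [22].

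Section 2 collects background. Section 3 introduces the network class and the tools, Section 4 contains the main theorems, and Section 5 discusses their scope.

## 2. Preliminaries

Functions are complex-valued unless stated otherwise, and boxes and cubes are axis-parallel. We write $\partial^{\mathbf 1}=\partial_1\cdots\partial_N$, $|j|=\sum j_i$ for $j\in\mathbb N_0^N$, and $\hat h(\xi)=\int h(x)e^{-\mathrm i\xi\cdot x}dx$. Unless stated otherwise,

$$w=\beta n,\qquad M=(n+2)^N.$$

The activation, the density and the operator of [4] are

$$\psi_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\qquad D_q(x)=\tfrac14\big(\psi_q(x+1)-\psi_q(x-1)\big),$$

$$S_n(f,x)=\sum_{k\in\{0,\dots,n\}^N}f\Big(\frac kn\Big)\prod_{i=1}^N\frac{D_q(nx_i-k_i)}{\sum_{j=0}^nD_q(nx_i-j)}.$$

Put $\tau_q(x)=\psi_q(nx)=(e^{wx}-q)/(e^{wx}+q)$. We use the following properties.

- We have $\tau_0=1$, and $\tau_q(x)=\tanh\frac{w(x-y)}2$ for $q=e^{wy}$. Thus training $q$ means training a bias.
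- Direct calculation gives
$$\frac{\tau_q(x)-\tau_q(y)}{\sinh(w(x-y)/2)}=4q\,\frac{e^{wx/2}}{e^{wx}+q}\,\frac{e^{wy/2}}{e^{wy}+q}.\tag{2}$$
- The density $\phi(x)=\big(\frac12\tanh\frac x2\big)'$ has $\hat\phi(\xi)=\pi\xi/\sinh\pi\xi$.
- Let $\gamma_w(x)=\dfrac{w^2}{2\pi^2\sinh(wx/2)}$, taken as a principal value, and $\kappa_w(x)=x\gamma_w(x)$. Then
$$\hat\gamma_w(\xi)=-\mathrm i\,\frac w\pi\tanh\frac{\pi\xi}w,\qquad \hat\kappa_w(\xi)=\operatorname{sech}^2\frac{\pi\xi}w\ge e^{-2\pi|\xi|/w}.\tag{3}$$
In particular, $\kappa_w(x)=w\kappa_1(wx)$ is a probability density.

**Theorem 1** (Richter [23]). *Let $\mu$ be a finite positive measure and $V$ a finite-dimensional space of real integrable functions. Some positive measure on at most $\dim V$ points gives every member of $V$ the same integral as $\mu$ does.*

A lattice $\Lambda\subset\mathbb R^N$ is *admissible* if $\operatorname{Nm}\Lambda:=\inf_{v\in\Lambda\setminus0}|v_1\cdots v_N|>0$. Let $\lambda(\Lambda)$ be the least $\ell^1$ norm of a nonzero vector of $\Lambda$. Let $\delta_N$ be the maximal density of a lattice packing of the $\ell^1$ ball, so that

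$$\sup_{\det\Lambda=1}\lambda(\Lambda)=(N!\,\delta_N)^{1/N}.\tag{4}$$

**Theorem 2** ([17,24]). *Admissible lattices exist in every dimension. Moreover, $\delta_1=\delta_2=1$, $\delta_3=18/19$, and $\delta_N\ge2^{1-N}$.*

**Lemma 1.** *Let $\Lambda$ be admissible.*

*(i) The box $\prod(-R_i,R_i)$ contains at most $C_\Lambda t^{-N}R_1\cdots R_N$ nonzero points of $t\Lambda$.*

*(ii) $\sum_{v\in\Lambda\setminus0}\prod_i\min(|v_i|^{-1},|v_i|^{-2})<\infty$.*

*(iii) The supremum in (4) is unchanged if it is restricted to admissible lattices.*

**Proof.** (i) A box of volume less than $t^N\operatorname{Nm}\Lambda$ contains at most one point of $t\Lambda$. If the given box is that small, it contains only the origin. Otherwise, cut it into such boxes.

(ii) For $j\in\mathbb Z^N$, put $P=\sum(j_i)_+$. By (i), the points with $2^{j_i-1}\le|v_i|<2^{j_i}$ for all $i$ contribute at most $C2^{-P}$, and there are none unless $\sum j_i\ge-C$. For each $P$, only $O((1+P)^N)$ indices $j$ satisfy this condition.

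(iii) If $A\mathbb Z^N$ is admissible, so is $AR\mathbb Z^N$ for every invertible rational matrix $R$, since it lies in a multiple of $A\mathbb Z^N$. The matrices $AR$ are dense, and $\lambda$ and the determinant are continuous. $\square$

## 3. ℂ-Valued Product Networks

**Definition 1.** Let $\mathcal N(M,w)$ be the set of functions (1), and put

$$E_{n,\beta}(f)_p=\inf\{\|f-g\|_{L^p(Q)}:g\in\mathcal N((n+2)^N,\beta n)\}.$$

We call a network *Cartesian* if, for each $i$, the parameters $q_{ki}$ take at most $n+2$ distinct values.

**Proposition 1.** *For $f\in C(Q)$, $q>0$ and $r\ge1$, the function $S_n^rf$ is a Cartesian member of $\mathcal N(M,w)$.*

**Proof.** Put $t=e^{wx}$ and $a_k=qe^{\beta k}$. Then

$$D_q(nx-k)=\frac t2\Big(\frac1{t+a_{k-1}}-\frac1{t+a_{k+1}}\Big),$$

$$\sum_{j=0}^nD_q(nx-j)=\frac t2\Big(\frac1{t+a_{-1}}+\frac1{t+a_0}-\frac1{t+a_n}-\frac1{t+a_{n+1}}\Big).$$

Over a common denominator, the last bracket has a quadratic numerator. Sign changes between the poles show that its roots are $-b_1,-b_2$, with $b_1\in(a_{-1},a_0)$ and $b_2\in(a_n,a_{n+1})$.

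The quotient of the two displayed functions is therefore bounded at infinity. Its poles are simple and lie among $-b_1,-a_1,\dots,-a_{n-1},-b_2$. By partial fractions, it is a linear combination of the $n+2$ functions $\tau_0,\tau_{b_1},\tau_{a_1},\dots,\tau_{a_{n-1}},\tau_{b_2}$. The range of $S_n$ lies in the span of their $N$-fold products. $\square$

For $\sigma\subset\{1,\dots,N\}$, let $(y_\sigma,x_{\sigma^c})$ be the point with coordinates $y_i$ for $i\in\sigma$ and $x_i$ otherwise. Put

$$\Delta h(x,y)=\sum_\sigma(-1)^{|\sigma|}h(y_\sigma,x_{\sigma^c}).$$

**Definition 2.** For $h\in C^N(Q)$, let $L(h)$ be the integral operator on $L^2(Q)$ with kernel

$$\Delta h(x,y)\prod_i\gamma_w(x_i-y_i)=[\partial^{\mathbf 1}h]_{x,y}\prod_i\kappa_w(x_i-y_i).\tag{5}$$

Here $[\,\cdot\,]_{x,y}$ is the mean over the box with opposite corners $x$ and $y$.

Let $T$ be convolution with $\gamma_w$, compressed to $L^2(0,1)$. Let $T_\sigma$ apply $T$ in each of the variables in $\sigma$. By (3), $T^*=-T$ and $\|T\|\le w/\pi$. We write $\operatorname{sv}_k$ for the $k$th largest singular value.

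**Proposition 2.** *For $h\in C^N(Q)$ and $g\in\mathcal N(M,w)$:*

*(i) $L(h)=\sum_\sigma(-1)^{|\sigma|}T_\sigma\,h\,T_{\sigma^c}$, where $h$ acts by multiplication;*

*(ii) $\operatorname{rank}L(g)\le M$;*

*(iii) $\|h-g\|_\infty\ge(\pi/2w)^N\operatorname{sv}_{M+1}L(h)$.*

**Proof.** If $\gamma_w$ is truncated near zero, (i) is Fubini's theorem. As the truncation is removed, the kernels (5) converge boundedly. The truncations of $T$ converge strongly, because $\gamma_w(x)-w/(\pi^2x)$ is bounded and the same holds for the Hilbert transform. This proves (i).

For a product of univariate functions, the kernel (5) factorizes over the coordinates. By (2), each term of (1) therefore contributes an operator of rank at most one. This proves (ii).

Finally, $\operatorname{sv}_{M+1}L(h)\le\|L(h-g)\|\le(2w/\pi)^N\|h-g\|_\infty$. $\square$

**Remark 1.** Identity (2) also holds for complex $q$. Hence all the lower bounds below remain true for complex $q_{ki}\notin[-e^w,-1]$.

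Let $K$ denote convolution with $\prod_i\kappa_w(x_i)$. It is positive semidefinite by (3).

**Lemma 2.** *(i) If $U\in H^1(\mathbb R^N)$ and $\|U\|_2=1$, then $\langle KU,U\rangle\ge\exp\big(-\frac{2\pi}w\sum_i\|\partial_iU\|_2\big)$.*

*(ii) Let $\varphi\in L^1\cap L^\infty(\mathbb R)$ satisfy $\hat\varphi(\xi)\ge e^{-2\pi|\xi|/w}$. Convolution with $\prod\varphi(x_i)$, compressed to a cube of side $\ell$, has at least $\binom mN$ eigenvalues not less than $e^{-2\pi^2m/(\ell w)}$, for every $m\in\mathbb N$.*

*(iii) Let $\eta$ be a bounded function, independent of $w$, with $\eta(z)\to0$ as $z\to0$. Operators whose kernels are bounded in modulus by $\eta(x-y)\prod\kappa_w(x_i-y_i)$ have norm $o(1)$ as $w\to\infty$.*

**Proof.** For (i), use (3), Jensen's inequality for the probability measure $(2\pi)^{-N}|\hat U|^2d\xi$, and the Cauchy–Schwarz inequality.

For (ii), consider the span of $\sin(\pi jx/\ell)$, $1\le j\le k$, on $[0,\ell]$, extended by zero. Its unit vectors satisfy $\|U'\|_2\le\pi k/\ell$. By the argument for (i) and the min–max principle, the $k$th univariate eigenvalue is at least $e^{-2\pi^2k/(\ell w)}$. Eigenvalues multiply under tensor products, and there are $\binom mN$ positive integer vectors with sum at most $m$.

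In (iii), Young's inequality bounds the norm by $\int\eta(z)\prod\kappa_w(z_i)\,dz$, which tends to zero. $\square$

**Proposition 3.** *Let $f\in C^N(Q)$ and $0<v<\operatorname{meas}\{\partial^{\mathbf 1}f\ne0\}$. There is $c=c(f,v)>0$ such that, for every $\beta>0$,*

$$\liminf_{n\to\infty}n^NE_{n,\beta}(f)_\infty\ge c\,\beta^{-N}\exp\Big(-\frac{2\pi^2}\beta\Big(\frac{N!}v\Big)^{1/N}\Big).$$

**Proof.** Put $b=\partial^{\mathbf 1}f$. The set $\{b\ne0\}$ contains $p$ disjoint closed cubes of a common side $\ell$ with $p\ell^N=v$. On their union, $|b|\ge b_0>0$. Let $K'$ be the direct sum of the compressions of $K$ to these cubes.

The cubes are separated and $b$ is uniformly continuous. By (5) and Lemma 2(iii), the compression of $L(f)$ to their union is $bK'+o(1)$ in norm. Let $m$ be the least integer with $p\binom mN>M$. Lemma 2(ii) gives

$$\operatorname{sv}_{M+1}L(f)\ge b_0e^{-2\pi^2m/(\ell w)}-o(1).$$

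Since $m/(\ell w)\to\beta^{-1}(N!/v)^{1/N}$, Proposition 2(iii) completes the proof. $\square$

For the $L^2$ bound, we test $L(h)$ at many scales at once. Fix a real $u\in C_c^\infty(0,1)$ with $\|u\|_2=1$, and put $u_{j,a}(x)=2^{j/2}u(2^jx-a)$. For $j\in\mathbb N_0^N$, let $X_j$ be the span of the orthonormal functions $\prod u_{j_i,a_i}(x_i)$, $0\le a_i<2^{j_i}$. Let $\Pi_j$ be the orthogonal projection onto $X_j$.

**Lemma 3.** *For each $B>0$ there is $C=C(N,B)$ such that, for all $w>0$ and $h\in C^N(Q)$,*

$$\sum_{j:\ \max_i2^{j_i}\le Bw}2^{-3|j|}\,\|\Pi_jL(h)\Pi_j\|_{\rm HS}^2\le C\|h\|_2^2,$$

*where HS denotes the Hilbert–Schmidt norm.*

**Proof.** By Proposition 2(i) and $T^*=-T$, the matrix entries of $\Pi_jL(h)\Pi_j$ are the integrals of $h$ against tensor products of the functions

$$W_{j,a,d}=u_{j,a+d}\,Tu_{j,a}+u_{j,a}\,Tu_{j,a+d}.$$

The assertion thus concerns the $N$th tensor power of an operator from $L^2(0,1)$ to $\ell^2$, and it suffices to treat $N=1$.

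Put $\omega=2^{-j}w\ge1/B$. By scaling, $2^{-3j/2}W_{j,a,d}(x)=2^{j/2}W(2^jx-a)$, where

$$W=u(\cdot-d)\,(\gamma_\omega*u)+u\,(\gamma_\omega*u)(\cdot-d).$$

This function is supported in $[0,1]\cup[d,d+1]$. It has integral zero because $\gamma_\omega$ is odd.

Since $|\hat\gamma_\omega(\xi)|\le|\xi|$, each derivative of $\gamma_\omega*u$ is bounded uniformly in $\omega$. For $|d|\ge2$ we also use $|\gamma_\omega(x)|\le CB^2|x|^{-4}$. Together these give $\|W\|_{C^2}\le C(1+|d|)^{-4}$, and hence

$$|\hat W(\xi)|\le C(1+|d|)^{-3}\mu(\xi),\qquad \mu(\xi):=\min(|\xi|,\xi^{-2}).$$

Extend $h$ by zero. Parseval's identity, the Cauchy–Schwarz inequality and $\sum_{l\in\mathbb Z}\mu(\xi+2\pi l)\le C$ yield

$$\begin{aligned}\sum_{a\in\mathbb Z}|\langle h,2^{j/2}W(2^j\cdot-a)\rangle|^2&=\frac{2^j}{2\pi}\int_0^{2\pi}\Big|\sum_{l\in\mathbb Z}\hat h(2^j(\xi+2\pi l))\overline{\hat W(\xi+2\pi l)}\Big|^2d\xi\\&\le C(1+|d|)^{-6}\int|\hat h(\xi)|^2\mu(2^{-j}\xi)\,d\xi.\end{aligned}$$

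Now sum over $d$ and $j$, using $\sum_j\mu(2^{-j}\xi)\le C$. $\square$

The upper bounds start from an integral representation.

**Remark 2.** Let $J=[-\varepsilon,1+\varepsilon]$ with $0<\varepsilon\le\frac12$. We take $\varepsilon=\frac12$ except in Theorem 5. By higher-order reflection and a cutoff, $f\in C^s(Q)$ has an extension $F$ supported in $[-\varepsilon/2,1+\varepsilon/2]^N$, with $\|F\|_{C^s}\le C\|f\|_{C^s}$.

Choose a real $\chi\in C_c^\infty(-1,1)$ such that $\chi*\phi$ has integral one and vanishing moments of orders $1,\dots,N$. This only prescribes the first $N+1$ moments of $\chi$. For $w\ge2/\varepsilon$, put $\chi_w(x)=\prod w\chi(wx_i)$ and

$$G=\partial^{\mathbf 1}(F*\chi_w),\qquad\Theta_x(y)=\prod_i\tfrac12\tanh\frac{w(x_i-y_i)}2,\qquad f_w(x)=\int G(y)\Theta_x(y)\,dy.$$

The function $G$ is smooth and supported in $J^N$. Integration by parts shows that $f_w$ is the convolution of $F$ with $\prod w(\chi*\phi)(wx_i)$. For $1\le s\le N$ we therefore have

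$$\|f-f_w\|_\infty\le Cw^{-s}\|f\|_{C^s},\qquad\|G\|_\infty\le Cw^{N-s}\|f\|_{C^s}.\tag{6}$$

The first bound follows from Taylor's formula, and the second from placing $N-s$ derivatives on $\chi_w$. For $f\in C^N$, uniform continuity of the $N$th derivatives improves the first bound to $o(w^{-N})$.

Every sum $\sum_{k\le M}c_k\Theta_x(y_k)$ belongs to $\mathcal N(M,w)$. So we need a cubature formula for $f_w(x)$ that works for all $x$ at once.

**Lemma 4.** *Let $m\in\mathbb N_0$, $w\le A2^m$ and $G\in L^\infty(J^N)$. There are at most $C_N2^{Nm}$ points $y_k\in J^N$, and weights $c_k\in\mathbb C$, such that*

$$\sup_x\Big|\int_{J^N}G\,\Theta_x\,dy-\sum_kc_k\Theta_x(y_k)\Big|\le C_{N,A}\,2^{-Nm}\|G\|_\infty.$$

**Proof.** After scaling and splitting $G$ into four parts, we may assume $0\le G\le1$. Partition $J$ into $2^m$ equal intervals $I$, and call their $N$-fold products cells. For $h$ on $J$, put $\|h\|_*=2^{-m}\sum_I\sup_I|h|$.

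Let $\theta(y)=\frac12\tanh\frac{w(x-y)}2$. Let $\theta_j$ be its piecewise linear interpolant on $2^j$ equal subintervals of $J$, and put $\theta_{-1}=0$. For $j\le m$ we have $\|\theta-\theta_j\|_*\le2^{-j}$, since the total variation of $\theta$ is at most one. Moreover,

$$\sum_I\sup_I|\theta''|\le2^m\|\theta''\|_1+\|\theta'''\|_1\le C(2^mw+w^2)\le C4^m.$$

Hence $\|\theta-\theta_j\|_*\le C2^{m-2j}$ for $j\ge m$. Uniformly in $x$, we obtain

$$\|\theta_j-\theta_{j-1}\|_*\le C2^{-j-(j-m)_+}.$$

Taking products gives an absolutely and uniformly convergent expansion $\Theta_x=\sum_{j\in\mathbb N_0^N}r_{j,x}$. Here $r_{j,x}$ lies in a space $V_j$ of piecewise multilinear functions that does not depend on $x$. With $P=\sum(j_i-m)_+$ and $R=\sum(m-j_i)_+$, we have

$$\dim V_j\le2^N2^{Nm+P-R},\qquad 2^{-Nm}\sum_{\rm cells}\sup_{\rm cell}|r_{j,x}|\le C2^{-Nm+R-2P}.\tag{7}$$

Call $j$ *retained* if $2R\ge3P$. For retained indices $P-R\le-(P+R)/5$, and for the others $R-2P\le-(P+R)/5$. Since $P+R=\sum|j_i-m|$, we also have $\sum_j2^{-(P+R)/5}\le C_N$.

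The retained spaces and the indicators of the cells therefore span a space of dimension at most $C_N2^{Nm}$. Apply Theorem 1 to this space and the measure $G\,dy$. The resulting discrete measure integrates the retained terms exactly. Like $G\,dy$, it is positive and gives each cell mass at most $2^N2^{-Nm}$. By (7), the remaining terms contribute at most $C2^{-Nm}\sum_j2^{-(P+R)/5}$ to the error. $\square$

## 4. Approximation Results

We first fix $\beta$, as in [4]. The symbol $\asymp$ denotes two-sided bounds for all large $n$.

**Theorem 3.** *Let $N\in\mathbb N$ and $\beta>0$ be fixed.*

*(i) For every $s\in\mathbb N$,*
$$\sup_{\|f\|_{C^s(Q)}\le1}E_{n,\beta}(f)_\infty\asymp n^{-\min(s,N)}.$$

*(ii) If $f\in C^N(Q)$ and $\partial^{\mathbf 1}f\not\equiv0$, then $E_{n,\beta}(f)_\infty\asymp n^{-N}$.*

*(iii) If $f\in C^N(Q)$ and $\partial^{\mathbf 1}f\equiv0$, then $E_{n,\beta}(f)_\infty=o(n^{-N})$.*

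*(iv) If $f\in C^1(Q)$ is not constant, there is $c>0$ such that, for all large $n$, every Cartesian $g\in\mathcal N(M,w)$ satisfies $\|f-g\|_\infty\ge c/n$. In particular,*
$$\inf_{q>0,\ r\ge1}\|S_n^rf-f\|_\infty\ge c/n.$$

**Proof.** Let $s\le N$, and take the largest $m$ with $C_N2^{Nm}\le M$. Then $2^m\asymp n\asymp w$. By (6) and Lemma 4,

$$E_{n,\beta}(f)_\infty\le C(w^{-s}+n^{-N}w^{N-s})\|f\|_{C^s}\le Cn^{-s}\|f\|_{C^s}.$$

This proves the upper bounds in (i) and (ii). Proposition 3 gives the lower bound in (ii), and hence that in (i) for $s\ge N$.

For $s<N$, take $h(x)=e^{\mathrm iw(x_1+\dots+x_N)}$. We have

$$e^{\mathrm iwx}-e^{\mathrm iwy}=2\mathrm i\,e^{\mathrm iw(x+y)/2}\sin\frac{w(x-y)}2.$$

So $L(h)$ has the same singular values as convolution with $\prod2\sin(wx_i/2)\gamma_w(x_i)$, compressed to $Q$. Each factor has Fourier transform

$$\int_{-w/2}^{w/2}\hat\kappa_w(\xi-\eta)\,d\eta\ge we^{-\pi}e^{-2\pi|\xi|/w}.$$

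Take $m=N(n+3)$, so that $\binom mN\ge(n+3)^N>M$. Lemma 2(ii) and Proposition 2(iii) give

$$E_{n,\beta}(h)_\infty\ge(\pi e^{-\pi}/2)^Ne^{-2\pi^2m/w}\ge c>0.$$

Since $\|h\|_{C^s}\le Cn^s$, this completes (i).

In (iii), we have $\Delta f(x,0)=0$. Thus $f$ is a sum of $2^N-1$ functions of class $C^N$, each depending on $d<N$ variables. The constant is represented exactly.

To each other summand, apply Remark 2 in dimension $d$, with the same $\chi$. The smoothing error is $o(n^{-N})$, and the derivatives of order $a$ of $G\Theta_x$ are $O(w^a)$, uniformly in $x$. Use the rectangle rule on $t^{-1}\mathbb Z^d$ with $t=n^{1+1/N}$. It has $O(t^{N-1})=o(n^N)$ nodes in $J^d$. By Poisson summation, its error is $O((w/t)^a)=O(n^{-a/N})$ for every $a>d$. Taking $a>N^2$, and using $\tau_0=1$ in the missing variables, proves (iii).

For (iv), choose an axis-parallel unit segment in $Q$ on which $f$ is not constant. On it, a Cartesian network is a univariate network with at most $n+2$ terms. Apply Proposition 3 with $N=1$, and then Proposition 1. $\square$

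To follow the dependence on $\beta$, we place the biases on an admissible lattice.

**Remark 3.** Let $f\in C^{3N}(Q)$ and $H_x=G\Theta_x$. For $\alpha\in\{0,1,2\}^N$, the derivative $\partial^\alpha G$ is bounded independently of $w$, and

$$\|\partial^\alpha\Theta_x\|_{L^1(J^N)}\le Cw^{\#\{i:\alpha_i=2\}}.$$

By Leibniz's rule, $\|\partial^\alpha H_x\|_1$ obeys the same bound. Hence, uniformly in $x$ and $w\ge2/\varepsilon$,

$$|\hat H_x(\xi)|\le C\prod_i\min(1,|\xi_i|^{-1},w|\xi_i|^{-2}).\tag{8}$$

Let $\Lambda$ be admissible with determinant one, and let $\Lambda^*$ be its dual. Put $\rho=1/(1+3\varepsilon)$ and $t=\rho n$. For $z\in\mathbb R^N$, Poisson summation gives

$$g_z(x):=t^{-N}\sum_{y\in z+t^{-1}\Lambda^*}H_x(y)=f_w(x)+\sum_{v\in\Lambda\setminus0}\hat H_x(2\pi tv)e^{2\pi\mathrm i\,tv\cdot z}.\tag{9}$$

At most $((1+2\varepsilon)t+C_\Lambda)^N$ nodes lie in $J^N$. Thus $g_z\in\mathcal N(M,w)$ for all large $n$.

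**Theorem 4.** *Let $f\in C^{3N}(Q)$ with $\partial^{\mathbf 1}f\not\equiv0$, and let $\beta_0>0$. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and $\beta\ge\beta_0$,*

$$c\,n^{-N}\mathcal L^{(N-1)/2}\le E_{n,\beta}(f)_2\le C\,n^{-N}\mathcal L^{(N-1)/2},\qquad\mathcal L:=\log(2+\min(n,\beta)).$$

**Proof.** *Lower bound.* After multiplying $f$ by a constant, we may assume that $\operatorname{Re}\partial^{\mathbf 1}f\ge1$ on a closed dyadic cube $Q'\subset Q$ of side $2^{-j_0}$. On $Q'$, write $\operatorname{Re}\partial^{\mathbf 1}f=1+\zeta^2$ with $\zeta$ real and continuous.

The kernel (5) is symmetric, so the Hermitian part of $L(f)$ is $L(\operatorname{Re}f)$. By Lemma 2(iii), its compression to $Q'$ differs from that of $K+\zeta K\zeta$ by $o(1)$ in norm. Since $\zeta K\zeta\ge0$, unit vectors $U$ supported in $Q'$ satisfy

$$\operatorname{Re}\langle L(f)U,U\rangle\ge\langle KU,U\rangle-o(1).\tag{10}$$

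The error is uniform in $U$, and also in $\beta$, because $w\ge\beta_0n$.

Let $p$ be the least integer with $2^p\ge2^{j_0+1}(n+2)$, and put $d=\lfloor N^{-1}\log_2\min(n,\beta/\beta_0)\rfloor$. Consider the indices $j$ with

$$p\le j_i\le p+d\quad(i<N),\qquad|j|=Np.$$

There are $(d+1)^{N-1}\ge c\mathcal L^{N-1}$ of them. Each satisfies $j_i\ge j_0$ and $2^{j_i}\le Bw$ for all $i$, with $B=2^{j_0+4}/\beta_0$.

Fix such a $j$, and let $Y_j$ consist of the members of $X_j$ supported in $Q'$. Then $\dim Y_j=2^{N(p-j_0)}\ge2M$. The basis functions have disjoint supports, so unit vectors $U\in Y_j$ satisfy $\|\partial_iU\|_2=2^{j_i}\|u'\|_2$. By (10) and Lemma 2(i), for $n\ge n_0$,

$$\operatorname{Re}\langle L(f)U,U\rangle\ge c_0:=\tfrac12e^{-2\pi NB\|u'\|_2}.$$

Let $g\in\mathcal N(M,w)$. By Proposition 2(ii), $Y_j$ contains $M$ orthonormal vectors annihilated by $L(g)$. Therefore $\|\Pi_jL(f-g)\Pi_j\|_{\rm HS}^2\ge c_0^2M$. Summing over the chosen indices and applying Lemma 3 gives

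$$\|f-g\|_2^2\ge c\,\mathcal L^{N-1}2^{-3Np}M\ge c\,\mathcal L^{N-1}n^{-2N}.$$

*Upper bound.* By (6), $\|f-f_w\|_2\le Cn^{-N}$. By (9), the mean of $|g_z(x)-f_w(x)|^2$ over a period cell in $z$ is

$$\Sigma(x)=\sum_{v\in\Lambda\setminus0}|\hat H_x(2\pi tv)|^2.$$

Assign to $\xi=2\pi tv$ the least $j\in\mathbb N_0^N$ with $|\xi_i|<2^{j_i}$ for all $i$. Put $l=\lceil\log_2w\rceil$ and $P(j)=\sum(j_i-l)_+$. By (8), $|\hat H_x(\xi)|\le C2^{-|j|-P(j)}$.

By Lemma 1(i), at most $C2^{|j|}n^{-N}$ points receive the index $j$. None do unless $|j|\ge m$, for an integer $m=N\log_2n+O(1)$. Thus

$$\Sigma(x)\le Cn^{-N}\sum_{|j|\ge m}2^{-|j|-2P(j)}.$$

We count the indices with $|j|=m+a$ and $P(j)=k$ in two ways. There are at most $(1+m+a)^{N-1}$ of them. Also, the integers $l+k-j_i$ are nonnegative, and their sum is at most $N\log_2(2+\beta)+Nk+C$. Taking the better count gives at most $C(\mathcal L+a+k)^{N-1}$ indices.

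Summation over $a,k\ge0$ yields $\Sigma(x)\le Cn^{-2N}\mathcal L^{N-1}$. Integrate over $x\in Q$ and choose a shift $z$ whose error is at most the mean. $\square$

Finally, we consider small $\beta$.

**Theorem 5.** *Let $f\in C^{3N}(Q)$ with $\partial^{\mathbf 1}f\ne0$ almost everywhere. Let $A^-(\beta)$ and $A^+(\beta)$ be the lower and upper limits of $n^NE_{n,\beta}(f)_\infty$ as $n\to\infty$. Then, as $\beta\to0$,*

$$\exp\Big(-\frac{2\pi^2(N!)^{1/N}+o(1)}\beta\Big)\le A^-(\beta)\le A^+(\beta)\le\exp\Big(-\frac{2\pi^2(N!\,\delta_N)^{1/N}+o(1)}\beta\Big).$$

*In particular, $\beta\log A^\pm(\beta)$ tends to $-2\pi^2$ for $N=1$, and to $-2\sqrt2\,\pi^2$ for $N=2$.*

**Proof.** The first inequality follows from Proposition 3 by letting $\beta\to0$ and then $v\to1$.

For the last inequality, use (9) with $z=0$. Fix $\beta$ and $v\in\Lambda\setminus0$, and put $\xi=2\pi\rho nv$. Every coordinate of $\xi$ has exact order $n$. Writing $\partial_\sigma=\prod_{i\in\sigma}\partial_i$, we have

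$$\hat H_x(\xi)\prod_i(\mathrm i\xi_i)=\sum_\sigma\big(\partial_\sigma G\;\partial_{\sigma^c}\Theta_x\big)^{\wedge}(\xi).$$

If $\sigma\ne\emptyset$, choose $i\in\sigma$. By Remark 3, $\partial_i(\partial_\sigma G\,\partial_{\sigma^c}\Theta_x)$ is bounded in $L^1$, so the corresponding term is $O(1/n)$.

For $\sigma=\emptyset$, note that $\partial^{\mathbf 1}\Theta_x(y)=(-1)^N\prod w\phi(w(x_i-y_i))$ and that $G$ is uniformly Lipschitz. This term therefore has modulus $|G(x)|\prod\hat\phi(\xi_i/w)+O(1/n)$. It follows that

$$\limsup_{n\to\infty}n^N\sup_x|\hat H_x(\xi)|\le C\prod_i\frac{\pi/\beta}{\sinh(2\pi^2\rho|v_i|/\beta)},$$

with $C$ independent of $\beta$ and $v$.

By (8) and Lemma 1(ii), the quantities $n^N\sup_x|\hat H_x(2\pi\rho nv)|$ have a majorant that is summable in $v$ and independent of $n$. Since $\|f-f_w\|_\infty=o(n^{-N})$, we obtain

$$A^+(\beta)\le C\beta^{-N}\sum_{v\in\Lambda\setminus0}\prod_i\frac1{\sinh(2\pi^2\rho|v_i|/\beta)}.$$

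The series converges at $\beta=1$ by Lemma 1(ii). For $\beta\le1$ and $a>0$, we have $\sinh(a/\beta)\ge e^{a(1/\beta-1)}\sinh a$. Hence

$$\limsup_{\beta\to0}\beta\log A^+(\beta)\le-2\pi^2\rho\,\lambda(\Lambda).$$

Let $\varepsilon\to0$, so that $\rho\to1$, and optimize $\Lambda$ using Lemma 1(iii). The cases $N\le2$ follow from $\delta_1=\delta_2=1$. $\square$

## 5. Conclusions and Discussion

For fixed $\beta$, the rates of [4] cannot be improved beyond $1/n$ by iterating, by tuning $q$, or by changing the output weights. The obstruction is the Cartesian arrangement of the biases. Once that arrangement is dropped, the same slope and the same number of product neurons give order $n^{-N}$ on $C^N$, and this is best possible unless the mixed derivative vanishes. Multiplying the number of neurons by a constant does not remove this barrier, as one sees by applying Theorem 3(ii) to $(an,\beta/a)$ for a large integer $a$.

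The comparison counts product neurons. A trained network has $N$ further parameters per neuron, and its univariate factors are no longer shared. Its weights are not samples of $f$. The biases in Lemma 4 depend on $f$, whereas those in Theorem 5 do not.

Three questions are left open. For $N\ge3$, the exponents in Theorem 5 differ by the factor $\delta_N^{1/N}$, which is about $0.982$ for $N=3$ and always exceeds $1/2$. The law for large $\beta$ is proved in $L^2$ only. Finally, the rank identity (2) needs a common slope, so our lower bounds do not cover networks in which $\beta$ is trained separately for each neuron.

## Abbreviations

| Symbol | Description |
|---|---|
| $S_n$ | Normalized MNN operator of [4] |
| $w$, $M$ | Slope $\beta n$ and number $(n+2)^N$ of product neurons |
| $\mathcal N(M,w)$ | Networks of the form (1) |
| $E_{n,\beta}(f)_p$ | Best $L^p$ error from $\mathcal N(M,w)$ |
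| $\partial^{\mathbf 1}$ | Mixed derivative $\partial_1\cdots\partial_N$ |
| $L(h)$ | Operator with kernel (5) |
| $\delta_N$ | Lattice packing density of the $\ell^1$ ball |
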